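# Worst-Case Task-Success Probability in Status-Driven Systems: Poisson Versus Periodic Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a status-driven system, an access point (AP) forwards a task only if its freshest report shows an idle thread at the server. We ask how much stale reports can cost, and which update schedule limits the damage best. Tasks arrive as a Poisson process, the server has $C$ threads and no buffer, and service times and link delays are i.i.d. with general distributions. Let $B$ be the Erlang blocking probability at the offered load. We prove that Poisson updating keeps the task-success probability between $(1-B)/(1+B)$ and $1-B$, at every update rate. No stationary schedule that is independent of the traffic has a better worst case. Periodic updating has a strictly worse one, for every $C$ and every load. With a constant downlink delay, it retains at least one third of the ideal value $1-B$, and this constant is sharp; Poisson updating retains more than one half. Finally, we exhibit near-critically loaded servers with constant service times and negligible link delays for which $B\to0$, yet $m$ periodic updates per service time lose a fraction $1/(m+1)$ of the tasks in the limit. Poisson updating loses a vanishing fraction on the same servers.

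## I. Introduction

Edge servers in compute-first networks advertise their spare capacity, and APs consult these reports before offloading tasks. The arrangement is a feedback loop. A report of "idle" releases traffic that may fill the server, while a report of "full" holds traffic back until the server may have drained. A report therefore tends to bring about the opposite of what it says.

Qi, Liu, Wang, Dong and Yu [1] study this loop for one AP and one Erlang-loss server. They propose a closed form for the task-success probability, together with two boundaries, and find good agreement with simulation. Their lower boundary tends to zero as the reports become stale. Their simulations, however, respond only weakly to the update rate and hardly at all to the link delays.

This contrast raises a question that age-based analysis does not answer. *Is there a floor below which no amount of staleness can push the task-success probability, and which update schedule has the highest floor?* Periodic updating, used in [1], is the obvious candidate, since it minimizes the mean age of information at a given rate when delays are constant.

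We show that the floor exists and that Poisson updating attains the highest one. We first prove a sample-path inequality that bounds the cost of dropping tasks while a thread is idle. We then compare how often the server is *reported* full with how often it *is* full. The two agree under Poisson updating. Under periodic updating, the loop can arrange for the server to be full just when it is sampled.

The contributions are as follows. Throughout, task arrivals are Poisson, service times and link delays are i.i.d., and $B$ is the Erlang blocking probability at the offered load.

- **A sharp floor.** Poisson updating gives $(1-B)/(1+B)\le P_{\rm succ}\le1-B$ (Theorem 1). For every thread count and load, no stationary traffic-independent schedule guarantees more over all service and delay distributions (Theorem 4). For exponential service, we refine the floor using Laplace transforms of the delays (Theorem 2).
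- **The cost of periodicity.** The guarantee of periodic updating is always strictly lower (Theorem 5). With a constant downlink delay, the infimum of $P_{\rm succ}/(1-B)$ over loads and distributions is exactly $1/3$ (Theorems 3 and 6).
- **Loss of the economy of scale.** With constant service times, near-critical load and negligible delays, periodic updating can lose a fixed fraction of the tasks although $B\to0$ (Theorem 7). Renewal updating with a fixed gap density and finite variance cannot (Theorem 1).

## II. Related Work

Age of information is the standard measure of staleness [2]. Recent offloading schemes learn when to update from task outcomes [3]. Others assign jobs according to the probability that a previously observed server is still idle [4]. Bond and Khilji [5] derive an exact admission frontier for delayed capacity records, in a model where admissions do not affect the capacity. Our question concerns exactly that feedback.

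The closest work is [1], whose model we use. Its closed form treats the forwarded stream as Poisson, and treats forwarding and acceptance as independent events. Both are approximations, because one cached bit governs many consecutive tasks. We use neither, and we obtain an error bound for that closed form under Poisson updating.

In load balancing, Mitzenmacher [6] showed that old information can cause herding. Van der Boor, Borst and van Leeuwaarden [7] compare deterministic and exponential update intervals in many-server limits. In network measurement, it is well known that Poisson observers see time averages (PASTA) [8] and that periodic probes can lock onto the phase of the observed process [9]. Here the updates themselves create the oscillation onto which they lock.

Our main lemma uses a classical device: attach service times to admitted customers, and exploit the monotonicity and shift-invariance of the recursion for event times. See [10], [11] for throughput comparisons of this kind and [12] for the general framework. We also use the validity of Erlang's formula for general service times [13].

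In summary, the tools are classical. To our knowledge, neither a delay-independent floor for this loop nor the resulting separation between update schedules has been established before.

## III. System Model and Problem Formulation

### A. System Model

The server has $C\ge1$ threads and starts empty at time $0$. Let $c(t)$ be the number of idle threads, and put $I(t)=\mathbf 1\{c(t^-)>0\}$. The system operates in four stages.

1. *Updating.* At times $s_0<s_1<\cdots$ the server sends the bit $R_k=I(s_k)$. Packet $k$ reaches the AP after an uplink delay $D_k$.
2. *Access.* Tasks reach the AP as a Poisson process of rate $\lambda$.
3. *Forwarding.* The AP keeps the most recently generated packet among those received. It forwards a task if that packet's bit is $1$, and drops it otherwise. It also drops tasks before the first reception. A forwarded task incurs a downlink delay.
4. *Execution.* A task that finds an idle thread is admitted and succeeds. Any other task is lost.

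Uplink delays, downlink delays and service times are i.i.d. copies of finite random variables $D\ge0$, $F\ge0$ and $\sigma>0$, with $\mathbb E\sigma=1/\mu<\infty$. These sequences, the task arrivals and the update times are mutually independent.

A *schedule* is a stationary, simple, almost surely nonempty point process of finite rate $\bar r$. The $s_k$ are its points in $[0,\infty)$, and its gaps are $Y_k=s_{k+1}-s_k$. A *renewal schedule* is a stationary renewal process whose gaps have finite variance. The main examples are Poisson updating and periodic updating with period $T=1/\bar r$. In the periodic case we shift time so that $s_k=kT$.

We write
$$
\rho=\frac\lambda\mu,\qquad B=B(\rho,C)=\frac{\rho^C/C!}{\sum_{j=0}^C\rho^j/j!}.
$$

*Remark 1.* Our $\rho$ is the load offered to the AP, whereas [1] evaluates Erlang's formula at a reduced load. When packets arrive in order, our caching rule is that of [1].

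### B. System Dynamics and Problem Formulation

**Status side.** Packet $k$ is in use during the possibly empty interval
$$
J_k=(s_k+D_k,\;s_k+D_k+L_k],\qquad L_k=\Big(\min_{j>k}(s_j+D_j)-s_k-D_k\Big)^+ .
$$
These intervals partition the time after the first reception. The AP forwards at time $u$ exactly when
$$G(u):=\sum_kR_k\mathbf 1\{u\in J_k\}$$
equals $1$.

**Task side.** Give every task a downlink delay, whether or not it is forwarded. Extend the arrivals to negative times, where they are all dropped. By the displacement theorem, the times at which tasks *would* reach the server form a Poisson process $\Pi$ of rate $\lambda$, with the delays as i.i.d. marks. A point $t$ with mark $f$ is admitted exactly when $G(t-f)I(t)=1$.

Let $\sigma_n$ be the service time of the $n$th admitted task. Consider the filtration that reveals the marked process $\Pi$ as time passes, and reveals the schedule, the $D_k$ and the $\sigma_n$ at time $0$. In this filtration the admission count $A(t)$ has intensity
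$$
\lambda\,g(t)I(t),\qquad g(t)=\int G(t-f)\Pr\{F\in df\}. \tag{1}
$$

Write $\langle X\rangle=\lim t^{-1}\,\mathbb E\int_0^tX(u)\,du$, and define
$$
P_{\rm succ}=\lim\frac{\mathbb EA(t)}{\lambda t}=\langle gI\rangle,\qquad 
P_{\rm fwd}=\langle G\rangle=\langle g\rangle,\qquad P_{\rm idle}=\langle I\rangle .
$$
The two expressions for $P_{\rm fwd}$ agree because the integrals differ by at most $\mathbb E\min(F,t)=o(t)$. Limits are taken along any sequence of horizons for which all three exist. Our results hold for every such sequence, so no ergodicity assumption is needed.

**Problem (Guaranteed task-success probability).** Fix $C$ and $\rho$. The *guarantee* of a schedule is the infimum of $P_{\rm succ}$ over all distributions of $\sigma$, $D$ and $F$, with $\lambda=\rho\mu$. Find the largest guarantee and a schedule that attains it.

## IV. Dynamic Analyses

### A. The Cost of Unnecessary Drops

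Let
$$q=\langle(1-g)I\rangle=P_{\rm idle}-P_{\rm succ}$$
be the fraction of tasks that are dropped although they would have found an idle thread.

**Lemma 1.** *Suppose that admissions have intensity $\lambda gI$, where $g$ is any predictable process with values in $[0,1]$. Then, for every service distribution,*
$$
(1-B)(1-q)\le P_{\rm succ}\le1-B. \tag{2}
$$
*In particular,*
$$
P_{\rm succ}\ge(1-B)P_{\rm fwd}, \tag{3}
$$
$$
1-P_{\rm idle}\le\frac{B}{1-B}\,P_{\rm succ}. \tag{4}
$$

*Proof.* Fix a horizon $t$ and reset $g$ to $1$ after $t$. Split the time during which a thread is idle into
$$
\tau(u)=\int_0^ugI,\qquad W(u)=\int_0^u(1-g)I .
$$
Let $a_1<a_2<\cdots$ be the admission times, with $a_0=0$. There are infinitely many, and $\tau(\infty)=\infty$.

The random time-change theorem [14, Ch. II] states that a point process, read on the clock of its unbounded continuous compensator, is a unit-rate Poisson process independent of the initial $\sigma$-field. Hence the variables $\xi_n=\tau(a_n)-\tau(a_{n-1})$ are i.i.d. $\mathrm{Exp}(\lambda)$ and independent of the service times.

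After admission $n-1$, a thread is first available at time
$$
\Phi_n(a)=\max\big\{a_{n-1},\ \text{the $C$th largest of }a_j+\sigma_j,\ 1\le j<n\big\},
$$
where the second entry is omitted if $n\le C$. We have $I=0$ on $(a_{n-1},\Phi_n(a)]$ and $I=1$ on $(\Phi_n(a),a_n]$. Therefore
$$
a_n=\Phi_n(a)+\xi_n+W(a_n)-W(a_{n-1}).
$$

Define $a_0^\circ=0$ and $a_n^\circ=\Phi_n(a^\circ)+\xi_n$. By memorylessness, these are the admission times of an ordinary $M/G/C/C$ system. The map $\Phi_n$ is nondecreasing, and it increases by at most $w$ when every argument increases by at most $w$. Since $W$ is nondecreasing, induction gives
$$
a_n^\circ\le a_n\le a_n^\circ+W(a_n).
$$
For $n=A(t)+1$ we have $a_n>t$ and $W(a_n)=W(t)$, so $a^\circ_n>t-W(t)$. If $A^\circ$ counts the $a_n^\circ$, it follows that
$$
A^\circ\big(t-W(t)\big)\le A(t)\le A^\circ(t). \tag{5}
$$

Erlang's formula for general service times [13] gives $A^\circ(u)/u\to\lambda(1-B)$ almost surely. Hence
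$$t^{-1}\sup_{u\le t}|A^\circ(u)-\lambda(1-B)u|\to0.$$
This also holds in mean, because $A^\circ$ is dominated by a Poisson process. Taking expectations in (5) and dividing by $\lambda t$ proves (2).

Inequality (3) follows from $q\le1-P_{\rm fwd}$. Inequality (4) follows by substituting $q=P_{\rm idle}-P_{\rm succ}$ into (2). ∎

Inequality (4) says that no forwarding rule makes the server spend more time full, per admitted task, than forwarding everything does.

### B. The AP's Forwarding Probability

**Lemma 2.** *For a renewal schedule, $(D_k,L_k)$ is independent of $(s_k,R_k)$, and its law does not depend on $k$. Moreover,*
$$
P_{\rm fwd}=\lim\frac1{\bar rt}\,\mathbb E\sum_{s_k\le t}R_k. \tag{6}
$$

*Proof.* The pair $(D_k,L_k)$ is a fixed function of $(Y_j,D_j)_{j\ge k}$. Packets $k,k+1,\dots$ cannot affect the server before $s_k$, so $(s_k,R_k)$ does not depend on these variables.

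The quantities $\int_0^tG$ and $\sum_{s_k\le t}R_kL_k$ differ by at most the time from $t$ until some packet generated after $t$ is received. Choose $d$ with $\Pr\{D\le d\}>0$. That time is at most $d$ plus a residual gap plus a geometric number of further gaps, so its mean is bounded. Thus
$$
\mathbb E\int_0^tG=\mathbb E[L_0]\;\mathbb E\sum_{s_k\le t}R_k+O(1).
$$
The same calculation with every $R_k$ replaced by $1$ gives $\mathbb E[L_0]=1/\bar r$. ∎

Thus $P_{\rm fwd}$ is the availability *at the sampling times*. The next lemma compares it with the time average.

**Lemma 3.** *Under Poisson updating, $P_{\rm fwd}=P_{\rm idle}$. More generally, consider a renewal schedule whose gaps have a density with hazard rate $h$. For $\kappa>0$, put $\pi_\kappa=\Pr\{h(Y_0)>\kappa\bar r\}$. Then*
$$
1-P_{\rm fwd}\le\kappa(1-P_{\rm idle})+\pi_\kappa. \tag{7}
$$

*Proof.* Now reveal the schedule as time passes, and reveal all other inputs at time $0$. The process $I$ is predictable in this filtration. A Poisson schedule has intensity $\bar r$, so
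$$\mathbb E\sum_{s_k\le t}I(s_k)=\bar r\,\mathbb E\int_0^tI.$$
This is PASTA [8], and (6) gives the first claim.

In general, the intensity on $(s_{k-1},s_k]$ is $h(t-s_{k-1})$. The updates with $h(Y_{k-1})\le\kappa\bar r$ therefore have intensity at most $\kappa\bar r$. In expectation, at most $\kappa\bar r\,\mathbb E\int_0^t(1-I)$ of them report "full" by time $t$. The remaining updates form a long-run fraction $\pi_\kappa$ of all updates. Apply (6). ∎

## V. Two Boundaries

Lemma 1 supplies the upper boundary $1-B$ for every schedule. We now derive lower boundaries.

### A. Poisson Updating

**Theorem 1.** *Under Poisson updating, for every update rate and all service and delay distributions,*
$$
\frac{1-B}{1+B}\le P_{\rm succ}\le1-B. \tag{8}
$$
*For a renewal schedule whose gaps have a density, and every $\kappa>0$,*
$$
P_{\rm succ}\ge(1-\pi_\kappa)\,\frac{1-B}{1+\kappa B}. \tag{9}
$$

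*Proof.* Since $gI\ge g+I-1$, inequalities (7) and (4) give
$$
P_{\rm succ}\ge1-(1-P_{\rm fwd})-(1-P_{\rm idle})\ge1-\pi_\kappa-\frac{(1+\kappa)B}{1-B}\,P_{\rm succ}.
$$
Rearranging yields (9). For Poisson updating take $\kappa=1$, so that $\pi_\kappa=0$. ∎

The lower boundary in (8) exceeds both $(1-B)/2$ and $1-2B$. Under Poisson updating, staleness can therefore neither halve the success probability nor double the failure probability.

Also, $\pi_\kappa\to0$ as $\kappa\to\infty$. For any fixed gap density, (9) thus gives $P_{\rm succ}\to1$ as $B\to0$, uniformly over service and delay distributions.

The closed form of [1] is $y^2$, where $y$ solves $y=1-B(\rho y,C)$. Its upper boundary is $y$, which is larger than $1-B$.

**Corollary 1.** *The value $y^2$ lies in the interval (8). Hence, under Poisson updating,*
$$
|P_{\rm succ}-y^2|\le\frac{B(1-B)}{1+B}\le3-2\sqrt2 .
$$

*Proof.* Apply Lemma 1 with $g\equiv y$. The server is then an Erlang system of load $\rho y$, so $\langle I\rangle=\langle g\rangle=y$ and $\langle gI\rangle=y^2$. The proof of (8) used only Lemma 1 and $\langle I\rangle=\langle g\rangle$. The interval has length $B(1-B)/(1+B)$, which is largest at $B=\sqrt2-1$. ∎

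For exponential service, the floor can be raised according to the freshness of the reports.

**Theorem 2.** *Under Poisson updating and exponential service, for all delay distributions,*
$$
P_{\rm succ}\ge\frac{1-B}{1+(1-\mathcal L)B},\qquad 
\mathcal L=\frac{\bar r}{\bar r+C\mu}\;\mathbb E[e^{-C\mu D}]\;\mathbb E[e^{-C\mu F}]. \tag{10}
$$

*Proof.* Put $p=1-P_{\rm idle}=1-P_{\rm fwd}$ and $\omega=\langle(1-g)(1-I)\rangle$. Then $P_{\rm succ}=1-2p+\omega$. Define
$$
\varphi(a)=\Pr\{D_0<a\le D_0+L_0\}. \tag{11}
$$

We have $1-G\ge\sum_k(1-R_k)\mathbf 1_{J_k}$. Condition on the schedule, the uplink delays and the server's past. A server that is full at $s_k$ has no completion before $s_k+a+f$ with probability $e^{-C\mu(a+f)}$. Integrate over $a,f\le M$, apply Lemma 2, and let $M\to\infty$. This gives
$$
\omega\ge p\;\mathbb E[e^{-C\mu F}]\int_0^\infty e^{-C\mu a}\,\bar r\varphi(a)\,da .
$$

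The number of later packets received before $s_0+a$ is Poisson with mean $\bar r\,\mathbb E(a-D)^+$. Hence
$$\varphi(a)=\Pr\{D<a\}\,e^{-\bar r\mathbb E(a-D)^+},$$
and $\bar r\varphi$ is a probability density with tail $e^{-\bar r\mathbb E(a-D)^+}$. By Jensen's inequality this tail is at most $\mathbb E\,e^{-\bar r(a-D)^+}$, which is the tail of $D$ plus an independent $\mathrm{Exp}(\bar r)$ variable.

Therefore $\omega\ge p\mathcal L$, and $P_{\rm succ}\ge1-(2-\mathcal L)p$. Inequality (4) completes the proof. ∎

As the update rate grows and the delays vanish, (10) tends to $1-B$. The upper boundary is therefore sharp.

### B. Periodic Updating

Lemma 3 does not cover periodic updating, so the reports of "full" must be counted directly.

**Theorem 3.** *Under periodic updating, the following hold for every period and every service distribution.*

*(a) For all delay distributions, $P_{\rm succ}\ge(1-B)\,C/(C+\rho)$.*

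*(b) If $F$ is constant, then $P_{\rm succ}\ge(1-B)/3$.*

*(c) If $D$ and $F$ are constant and $D+F$ is an integer multiple of $T$, then $P_{\rm succ}\ge(1-B)/2$.*

*Proof.* (a) At least $C(1-R_j)$ threads are busy just before $s_j$. Each $\sigma_n$ is independent of $a_n$, and admissions have intensity at most $\lambda g$. Therefore
$$
C\,\mathbb E[1-R_j]\le\lambda\int_0^\infty\Pr\{\sigma\ge v\}\int\mathbb E\,G(s_j-v-f)\Pr\{F\in df\}\,dv. \tag{12}
$$
Define $\varphi$ by (11). Lemma 2 gives $\mathbb E\,G(u)=\sum_k\mathbb E[R_k]\varphi(u-s_k)$.

The $J_k$ are disjoint, so $\sum_{k\ge0}\varphi(u-kT)\le1$ for every $u$. It follows that $\sum_{i\in\mathbb Z}\varphi(a+iT)\le1$ for every $a$. Since $\varphi$ vanishes on $(-\infty,0]$, we obtain, for every $z\ge0$,
$$
\sum_{j\le n}\mathbb E\,G(s_j-z)\le\sum_{k\le n}\mathbb E[R_k].
$$
Summing (12) and using (6) gives $C(1-P_{\rm fwd})\le\rho P_{\rm fwd}$. Now apply (3).

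(b) Here $g(t)=G(t-F)$ takes only the values $0$ and $1$. Let
$$U=\{t:g(t)=1\text{ or }I(t)=0\},$$
so that $\langle\mathbf 1_U\rangle=1-q$.

The set $\{g=1\}$ is the union of the intervals $J_k+F$ with $R_k=1$. Every full period starts at an admission, which lies in one of these intervals. Hence $U\cap[0,t]$ has at most $\sum_{s_k\le t}R_k$ connected components.

A component of length $\ell$ contains at most $\ell/T+1$ sampling times, and every $s_k$ with $R_k=0$ belongs to $U$. Thus
$$
\sum_{s_k\le t}(1-R_k)\le\frac{|U\cap[0,t]|}{T}+\sum_{s_k\le t}R_k. \tag{13}
$$
By (6), $1-P_{\rm fwd}\le(1-q)+P_{\rm fwd}$. Since $P_{\rm fwd}\le1-q$, we get $1-q\ge1/3$. Now apply (2).

(c) Every component now has the form $(iT,b]$ with $i$ an integer, so it contains at most $\ell/T$ sampling times. The last sum in (13) can be omitted, which gives $1-q\ge1/2$. ∎

## VI. Worst-Case Instances

We now test the boundaries on explicit families of systems.

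### A. No Schedule Has a Better Guarantee Than Poisson

**Theorem 4.** *Fix $C$, $\rho$ and any schedule. Take $D=F=0$, exponential service and $\lambda=\rho\mu$. Then*
$$P_{\rm succ}\to\frac{1-B}{1+B}\qquad\text{as }\mu\to\infty.$$
*Consequently, the largest guarantee is $(1-B)/(1+B)$, and Poisson updating attains it at every rate.*

*Proof.* Choose a nonincreasing function $\eta\le1$, depending only on $C$ and $\rho$, with $\eta(z)\to0$ as $z\to\infty$ and with two properties. First, $e^{-Cz}\le\eta(z)$. Second, from any initial state, the probability that the $M/M/C/C$ system is full at time $z/\mu$ is within $\eta(z)$ of $B$.

Let $x_k$ be the probability that $R_k=1$, given the schedule. During $(s_k,s_{k+1}]$ the AP forwards everything if $R_k=1$, and nothing otherwise. Hence
$$|1-x_{k+1}-Bx_k|\le\eta(\mu Y_k).$$
With $x^*=1/(1+B)$, this gives
$$
|x_{k+1}-x^*|\le B\,|x_k-x^*|+\eta(\mu Y_k).
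$$

For $t\in(s_k,s_{k+1}]$, let $Z_n(t)=\min(t-s_k,Y_{k-1},\dots,Y_{k-n})$, using the two-sided schedule for negative indices. This variable is positive, and by stationarity its law does not depend on $t$.

Given the schedule, the mean of $g(t)I(t)$ is within $\eta(\mu(t-s_k))$ of $(1-B)x_k$. For $k\ge n$ it is therefore within $B^n+(n+1)\eta(\mu Z_n(t))$ of $(1-B)x^*$. Averaging,
$$
\Big|P_{\rm succ}-\frac{1-B}{1+B}\Big|\le B^n+(n+1)\,\mathbb E\,\eta(\mu Z_n(0)).
$$
Let $\mu\to\infty$ and then $n\to\infty$. The last assertion follows from Theorem 1. ∎

### B. The Periodic Guarantee Is Always Strictly Lower

**Theorem 5.** *Fix $C$ and $\rho$, and let $Q=\Pr\{\mathrm{Poisson}(\rho)\ge C\}$. Under periodic updating with $\sigma\equiv1$, $F=0$ and $D=T-1$,*
$$
\lim_{T\to\infty}P_{\rm succ}=(1-B)\,\frac{1+B-Q}{1+2B-Q}<\frac{1-B}{1+B}.
$$

*Proof.* Two ordinary Erlang systems with $\sigma\equiv1$ and common arrivals coincide after any unit interval without arrivals. The probability of being full therefore converges to $B$ exponentially fast, uniformly in the initial state.

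Here $J_k=(s_{k+1}-1,\,s_{k+2}-1]$. There are three cases.

- If $R_k=0$, nothing is admitted in the unit of time before $s_{k+1}$, so $R_{k+1}=1$. In particular, zeros are never adjacent.
- If $R_{k-1}=0$ and $R_k=1$, the server is empty at $s_{k+1}-1$. Then $R_{k+1}=0$ with probability $Q$.
- If $R_{k-1}=R_k=1$, every task in $(s_k,s_{k+1}]$ is forwarded. Then $R_{k+1}=0$ with probability $B+o(1)$.

Put $z=1-P_{\rm fwd}$. Averaging over $k$ gives $z=Qz+B(1-2z)+o(1)$, so $z\to B/(1+2B-Q)$.

Given $R_k=1$, the interval $J_k$ yields $\lambda(1-B)T+O(1)$ admissions in expectation. This proves the limit.

Finally, if $X$ is Poisson with mean $\rho$, then
$$1-B=\frac{\Pr\{X<C\}}{\Pr\{X\le C\}}>1-Q.$$
Thus $Q>B$, which gives the strict inequality. ∎

### C. The Factor One Third Is Sharp

**Theorem 6.** *For every $C$, under periodic updating with exponential service and constant delays, the infimum of $P_{\rm succ}/(1-B)$ over the remaining parameters is $1/3$.*

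*Proof.* Theorem 3(b) gives the lower bound. For the upper bound, take $T=1$, $\mu>1$, $F=0$ and $D=1-\varepsilon$, where $\varepsilon=\mu^{-2}$. Then
$$J_k=(k+1-\varepsilon,\;k+2-\varepsilon].$$

Let $\lambda\to\infty$ with $\mu$ fixed. Given $R_k=1$, the server is full at times $k+1$ and $k+2-\varepsilon$ with probability $1-o(1)$, uniformly in the past. It then stays full until $k+2$ with probability $e^{-C\mu\varepsilon}\ge1-C/\mu$.

So $\mathbb E[R_kR_{k+1}]$ and $\mathbb E[R_kR_{k+2}]$ are at most $C/\mu+o(1)$. The sum of three bits is at most one plus the sum of their pairwise products. Hence
$$P_{\rm fwd}\le\frac13+\frac C\mu+o(1).$$

The number of admissions in $J_k$ is at most $C$ plus the number of completions there. Given $R_k=1$, its mean is thus at most $C(1+\mu)$. It follows that $\lambda P_{\rm succ}\le C(1+\mu)P_{\rm fwd}$. Since $\lambda(1-B)\to C\mu$,
$$
\limsup_{\lambda\to\infty}\frac{P_{\rm succ}}{1-B}\le\Big(\frac13+\frac C\mu\Big)\Big(1+\frac1\mu\Big).
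$$
Let $\mu\to\infty$. ∎

*Remark 2.* In this family, lengthening the uplink delay from $1-\varepsilon$ to $1$ brings Theorem 3(c) into force. Making every report older raises the ratio from nearly $1/3$ to at least $1/2$.

### D. Large Servers

The preceding instances involve slow updates or severe overload. The next one needs neither.

**Theorem 7.** *Fix an integer $m\ge1$. Let $C\to\infty$ with $\sigma\equiv1$, $\lambda=C+C^{2/3}$ and $\mathbb E[D+F]=o(C^{-2})$; zero delays are allowed. Then $B\to0$, so $P_{\rm succ}\to1$ under Poisson updating at any rate. Under periodic updating with $T=1/m$,*
$$
P_{\rm succ}\to\frac m{m+1}.
$$

*Proof.* We have
$$\frac1B=\sum_{j=0}^C\frac{C!}{(C-j)!\,\rho^j},$$
and each fixed term tends to $1$. Hence $B\to0$, and Theorem 1 settles the Poisson case. Since $(1-B)P_{\rm fwd}\le P_{\rm succ}\le P_{\rm fwd}$, it remains to show that $P_{\rm fwd}\to m/(m+1)$ under periodic updating.

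Call $(s_j,s_{j+1}]$ *slot* $j$, and divide each slot into two half-slots. We ignore ties, which have probability zero. Fix $k$ with $s_k\ge2C+2$. On the interval $(s_k-2C-2,\,s_k+3]$, consider three events.

1. Every half-slot contains at least $C/(2m)$ and fewer than $C/(2m-1)$ points of $\Pi$.
2. For every $j$, each point of $\Pi$ in slot $j$ is forwarded exactly when $R_j=1$.
3. For some $s\in\{s_k-2i:0\le i<C\}$,
$$
\Pi[s-u,s)\ge\Pi[s-1-u,s-1)\quad\text{for all }0<u\le1. \tag{14}
$$

*The events are likely.* Event 1 fails with probability at most $O(C)e^{-\Omega(C^{1/3})}$, by Chernoff's bound.

A point $t$ in slot $j$ with mark $f$ uses packet $j$ unless $t-f\le s_j+D_j$. So event 2 fails with probability at most $O(C)\lambda\,\mathbb E[D+F]=o(1)$.

Condition (14) says that a simple symmetric random walk with a $\mathrm{Poisson}(2\lambda)$ number of steps stays nonnegative. For $n$ steps this has probability [15, Ch. III]
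$$\binom n{\lfloor n/2\rfloor}2^{-n}\ge(2n+2)^{-1/2}.$$
By Jensen's inequality, (14) has probability at least $(4\lambda+2)^{-1/2}$. The $C$ trials use disjoint intervals and are independent.

Thus all three events hold with probability $1-o(1)$, uniformly in $k$. Assume that they hold.

*Some report says "full".* Take $s$ satisfying (14), and suppose that $R_j=1$ whenever $s-1\le s_j\le s$. Then at least $C$ tasks reach the server in $(s-1,s)$. None of those admitted can finish before $s$, so the server is full at some moment of that interval.

It is not full just before $s$. Let $s-u$ be the end of its last full period. All arrivals in $[s-u,s)$ are admitted, and completions there must outnumber them. But those completions number at most $\Pi[s-1-u,s-1)$, contradicting (14).

*The report then repeats.* Suppose that $R_j=0$, with $s-1\le s_j\le s_k+1$. For $t\in[s_j+T,\,s_j+1]$, the tasks in service were admitted in $[t-1,t]$. This interval overlaps at most $2m+1$ half-slots. Two of them form slot $j$, in which nothing was admitted. By event 1, fewer than $C$ threads are busy. Hence
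$$R_{j+1}=\dots=R_{j+m}=1.$$

The points of $\Pi$ in slots $j+1,\dots,j+m$ are therefore all forwarded, and there are at least $C$ of them. If all are admitted, they are all still in service just before $s_{j+m+1}$.

Otherwise one of them finds the server full, which can happen only in slot $j+m$. No task finishes in that slot, because none was admitted in slot $j$. In both cases $R_{j+m+1}=0$.

It follows that exactly one of $R_k,\dots,R_{k+m}$ is zero, with probability $1-o(1)$ uniformly in $k$. Equation (6) completes the proof. ∎

For $m=1$, this matches Theorem 3(a) asymptotically. By Corollary 1, the closed form $y^2$ tends to $1$ on these instances. Its error under periodic updating can therefore approach $1/2$.

### E. Numerical Values

Table I evaluates the formulas at the default parameters of [1]: $C=2$, $\lambda=40$ and $\mu=30$, so that $B=8/29$. The entry for (10) also uses $\bar r=20$ and exponential link delays of rate $100$. No entry comes from simulation.

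**Table I. Boundaries at $C=2$, $\rho=4/3$.**

| Quantity | Value |
|---|---|
| Upper boundary $y$ of [1] | 0.788 |
| Upper boundary $1-B$, any schedule | 0.724 |
| Closed form $y^2$ of [1] | 0.621 |
| Lower boundary (10), Poisson updating and exponential service | 0.580 |
| Guarantee of Poisson updating | 0.568 |
| Guarantee of periodic updating | between 0.434 and 0.553 |

## VII. Discussion

- *What status reports provide.* Forwarding every task already attains $1-B$. In this model, reports serve to save downlink transmissions. Our boundaries measure the success probability that may be given up in return.
- *Freshness and robustness.* With zero link delays, Poisson updating has twice the mean age of periodic updating at the same rate, yet it has the better guarantee. This is a worst-case comparison, and it does not say that Poisson updating wins at every operating point. By (9), even a small fixed continuous jitter in the gaps rules out the behavior in Theorem 7.
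- *What remains open.* For periodic updating with random downlink delays, Theorem 3(a) gives the factor $1/3$ when $\rho\le2C$. We have not proved it for random downlink delays at higher loads. We also have not determined the exact periodic guarantee at each fixed $C$ and $\rho$.

## VIII. Conclusion

We determined the best worst-case task-success probability for a loss server with Poisson traffic whose AP follows its freshest full/not-full report. Among stationary schedules independent of the traffic, the value is $(1-B)/(1+B)$. Poisson updating guarantees it at any rate, for all i.i.d. service times of finite mean and all i.i.d. link delays. Periodic updating has a strictly lower guarantee, because its reports can synchronize with the congestion they cause. Extending these guarantees to several servers and to servers with buffers is a natural next step.
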